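# The Data Complexity of Optimal Pricing for Chain Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Syrgkanis and Gehrke asked how a data seller should price the selection queries of her database to maximize revenue from buyers who demand chain queries. We ask how hard this problem is when the buyers demand only $r$ distinct queries. We use instance-based determinacy and chain queries with unary and binary atoms.

If the queries are fixed, we give a polynomial-time $(1+\ln r)$-approximation for any database and any set of buyers. For $r\le2$ it is exactly optimal. We then give a fixed market with three buyers that has no approximation scheme unless P = NP. For all large $r$, we give a fixed market with at most $r$ queries that is NP-hard to approximate within $\ln r-3\ln\ln r-O(1)$. In these markets the database is the only input. Hence the approximation threshold in data complexity is $(1\pm o(1))\ln r$.

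If the queries are part of the input, then for every constant $r\ge2$ the threshold is exactly $r$. All of the lower bounds hold even when the seller is promised that an optimal pricing serves every buyer.

## 1 Introduction

A data marketplace may hold a very large database and yet face demand for only a few queries. Database theory studies such situations through *data complexity*, where the queries are fixed and the data grows. The data complexity of deriving a query's price from given base prices was studied by Koutris et al. [13]. We study the data complexity of choosing the base prices.

**Market Model.** We use the model of Syrgkanis and Gehrke [17]. The seller prices the $m$ selection queries of her database. Any other query costs as much as the cheapest set of selections that determines it. Each of $n$ buyers demands one of $r$ chain queries, and buys it if its price is at most his value.

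Syrgkanis and Gehrke give an $O(\log n+\log m)$-approximation to the optimal revenue. They attribute the hardness of the problem mainly to not knowing which buyers to serve. For single-minded buyers this is the only difficulty, since each service set leaves one linear program. With $r$ queries there are at most $(n+1)^r$ relevant service sets, so a market with few queries might be expected to be easy.

**Main Question.** *How well can the optimal prices be approximated in polynomial time when the set of demanded queries is fixed?*

### Our Results

The table gives the best ratio achievable in polynomial time, in the worst case over the queries, assuming P ≠ NP.

| Number of queries | Queries fixed | Queries in the input |
|---|---|---|
| $2$ | $1$ | $2$ |
| $3$ | a constant larger than $1$ | $3$ |
| large constant $r$ | between $\ln r-3\ln\ln r-O(1)$ and $1+\ln r$ | $r$ |

The algorithm (Theorem 3) charges for a constant number of selections and gives the rest away. The lower bounds for fixed queries (Theorems 8 and 10) also fix the buyers and their values. The last column is Theorem 5. It shows that, as a function of $r$, the guarantee of the single-price scheme of [17] cannot be improved when the queries are in the input.

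In the positive instances of every reduction, some pricing charges every buyer his full value. The difficulty therefore lies in deciding *which selections* each buyer should buy.

The reductions use unary atoms, as the chain queries of [13] allow. We do not claim the lower bounds for the all-binary subclass used in the experiments of [17]. In Theorem 10, the query length and the number of buyers are very large constants depending on $r$.

### Related Work

**Pricing Relational Data.** The pricing function and its min-cut interpretation are due to Koutris et al. [13]. Chawla et al. [7] study revenue maximization in a later framework, in which each query becomes a single bundle of items. Their buyers are single-minded, so optimal item pricing there takes polynomial time for constant $r$.

**Envy-Free Item Pricing.** The logarithmic guarantees of Guruswami et al. [11], Balcan et al. [2] and [17] are proved against the total value of the buyers. That benchmark can exceed the optimum by a factor $\ln n$ even for one query [17], so our algorithm is compared with the optimum itself. Polylogarithmic hardness is known for single-minded pricing [6, 9], but it needs a growing number of bundles. We know of no earlier lower bound for a fixed market of queries.

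We borrow two ideas from this literature. Geometrically growing values with shrinking populations are standard in reductions (e.g. Briest [3]). Random scaling of a pointwise approximation to the prices appears in Chawla, Teng and Tzamos [8], who build on Briest et al. [4].

**Stackelberg Pricing and Read-Once Formulas.** In Stackelberg network pricing (see Briest et al. [5]) even one follower can make the problem hard, because the seller competes with edges that she does not own. Our seller owns everything, and one query is trivial. The two networks in Theorem 5 adapt the known reduction showing that implication between monotone read-once formulas is coNP-hard (see Kozachinskiy [14]).

## 2 Query Pricing Model

Every attribute has a public, finite, nonempty *column* of possible values. The columns are listed as part of the database $D$, and every instance that respects them is possible. The set $\mathcal B$ of base queries consists of all selections $\sigma_{R.X=a}$.

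A set $C\subseteq\mathcal B$ *supports* a query $Q$ if every possible instance that agrees with $D$ on the answers to $C$ also agrees with it on $Q$. For prices $p\ge0$ on $\mathcal B$, let $p(C)=\sum_{b\in C}p_b$ and
$$p(Q)=\min\{p(C): C\text{ supports }Q\}.$$
A buyer with query $Q$ and value $v$ pays $p(Q)$ if $p(Q)\le v$, and nothing otherwise. OPT is the largest total payment.

It makes no difference whether we require $p$ to be arbitrage-free on $\mathcal B$ itself. Determinacy is transitive, so lowering each base price to its derived price leaves every $p(Q)$ unchanged.

A *chain query* is a join $R_1(x_0,x_1),\dots,R_\ell(x_{\ell-1},x_\ell)$, with any number of unary atoms $U(x_i)$ inserted at the position of $x_i$. It has no projections and no repeated relations. A *market* consists of a schema, a set of chain queries, and a list of buyers with their values.

We need the following form of the min-cut reduction, and include a short proof. A possible tuple is *hidden* from $C$ if it matches no selection in $C$.

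**Lemma 1 (Koutris et al. [13]).** *For a chain query $Q$ with at most $k$ atoms, one can build in polynomial time a digraph with terminals $s,t$, in which each base query labels at most one arc, such that $C$ supports $Q$ if and only if $C$ contains a label of every $s$–$t$ path. Every such path has between $1$ and $2k$ labels.*

*Proof.* A *witness* is an assignment to the variables together with a nonempty set of marked atoms, such that the tuples of all unmarked atoms are in $D$. We claim that $C$ fails to support $Q$ exactly when all marked tuples of some witness are hidden.

Given such a witness, make its marked tuples all present, or all absent. Both instances agree with $D$ on $C$, and they disagree with each other on $Q$. Conversely, suppose that $D'$ agrees with $D$ on $C$ and that some assignment is an answer in exactly one of them. Mark the atoms whose tuples lie in exactly one of $D,D'$. These tuples are hidden, and the others lie in both instances.

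Now create one labelled arc for each selection on a relation of $Q$, and link these by unlabelled arcs. Within a binary atom, link every selection on the first attribute to every selection on the second. Link a selection on the last attribute of an atom to a selection on the first attribute of a later atom if their constants are joined by tuples of $D$ through the atoms strictly between them (or are equal, if there are none). Link $s$ and $t$ in the same way, through all earlier and all later atoms respectively. The $s$–$t$ paths then list exactly the selections matching the marked tuples of a witness. ∎

## 3 Approximately Optimal Pricing of Fixed Queries

Let $Q_1,\dots,Q_r$ have at most $k$ atoms each. Our scheme finds the best pricing among those with at most $2kr(r+1)$ nonzero prices.

> **Algorithm 1: Few-Price Scheme.**
> 1. Enumerate all $S\subseteq\mathcal B$ with $|S|\le2kr(r+1)$. Let $\mathcal F_j$ be the family of sets $C\subseteq S$ such that $C\cup(\mathcal B\setminus S)$ supports $Q_j$.
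> 2. For every $j$, enumerate a set $C_j\in\mathcal F_j$ and a number $n_j$ of buyers of $Q_j$.
> 3. Maximize $\sum_jn_j\,p(C_j)$ over prices $p\ge0$ that vanish outside $S$. Require $p(C_j)\le p(C)$ for all $C\in\mathcal F_j$. If $n_j>0$, also require $p(C_j)$ to be at most the $n_j$-th highest value for $Q_j$.
> 4. Output the best solution found.

For fixed $k$ and $r$ this solves polynomially many linear programs. The objective of a feasible point is at most its revenue. Every pricing that vanishes outside $S$ is feasible for some program whose objective equals its revenue. Hence the scheme finds the claimed pricing. The same argument with $S=\mathcal B$ shows that OPT is attained.

The next lemma says that a few paths suffice to charge any one query correctly without overcharging the others.

**Lemma 2.** *Let $p^*$ be any prices and let $\xi_j=p^*(Q_j)$. For every $i$ there are prices $p^i$, with at most $2k(r+1)$ nonzero entries, such that $p^i(Q_i)=\xi_i$ and $p^i(Q_j)\le\xi_j$ for all $j$. Moreover, $\hat p=\sum_ip^i$ satisfies $\xi_j\le\hat p(Q_j)\le r\xi_j$ for all $j$.*

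*Proof.* Let $C_j^*$ be a cheapest support of $Q_j$ under $p^*$. In the graph of $Q_i$, give the labelled arcs capacities $p^*$ and the other arcs infinite capacity. Decompose a maximum flow into paths, and identify each path $P$ with its set of labels. The path weights $\varphi\ge0$ satisfy
$$\sum_P\varphi_P=\xi_i,\qquad \sum_P\varphi_P\,|P\cap C_j^*|\le\xi_j\quad(j=1,\dots,r).$$
Replace $\varphi$ by a vertex of this polytope, which has at most $r+1$ nonzero coordinates. Put $p^i=\sum_P\varphi_P\mathbf 1_P$.

Every support of $Q_i$ meets every path, so $p^i(Q_i)\ge\xi_i$. Also $p^i(C_j^*)\le\xi_j$ for all $j$. This gives the first claim. Finally, $\xi_j=p^j(Q_j)\le\hat p(Q_j)\le\hat p(C_j^*)\le r\xi_j$. ∎

**Theorem 3.** *For any fixed $r$ chain queries, Algorithm 1 runs in time polynomial in the database and the list of buyers, and earns at least $\mathrm{OPT}/(1+\ln r)$. For $r\le2$ it earns $\mathrm{OPT}$.*

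*Proof.* Apply Lemma 2 to optimal prices. Let $\lambda$ equal $1/r$ with probability $1/(1+\ln r)$, and give it density $1/(\lambda(1+\ln r))$ on $(1/r,1]$.

Consider a buyer who pays $\xi_j>0$ in the optimum, and let $\beta=\xi_j/\hat p(Q_j)\in[1/r,1]$. Under the prices $\lambda\hat p$ he buys whenever $\lambda\le\beta$. His expected payment is therefore at least
$$\hat p(Q_j)\,\frac{1/r+(\beta-1/r)}{1+\ln r}=\frac{\xi_j}{1+\ln r}.$$
So some multiple of $\hat p$ earns the claimed revenue, and the algorithm does at least as well. This also settles $r=1$.

Let $r=2$. If $\xi_2=0$ then $p^1$ is optimal, and symmetrically if $\xi_1=0$. Otherwise consider the continuous function $\xi_2p(Q_1)-\xi_1p(Q_2)$. It is nonnegative at $p^1$ and nonpositive at $p^2$, so it vanishes at some $p=\theta p^1+(1-\theta)p^2$. At this point $(p(Q_1),p(Q_2))$ is a multiple of $(\xi_1,\xi_2)$, with factor at least $\max(\theta,1-\theta)>0$. Rescaling $p$ reproduces both optimal prices. ∎

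## 4 From Cuts to Chain Queries

For lower bounds we need a converse of Lemma 1. A graph is easy to store in relations, but the seller can then price those relations and so charge each buyer separately. We prevent this by making several copies of the market. The buyers of each copy must also purchase, or *audit*, the graphs of all later copies.

Let a set $I$ of *items* be divided into classes $I_1,\dots,I_K$. Put $s$ in class $0$ and $t$ in class $K+1$. A *network* is a digraph on $I\cup\{s,t\}$ whose arcs go from lower to higher classes, with no arc $(s,t)$. Given item prices, $\mathrm{cut}(G)$ is the least price of a set of items that meets every $s$–$t$ path.

**Lemma 4.** *Given networks $G_0,\dots,G_e$ on $I$ and a number $T$, one can build in polynomial time a database and chain queries $Q_{\tau,i}$, for $1\le\tau\le T$ and $1\le i\le e$, with the following properties.*

*The schema and the queries depend only on $K,e,T$. The base queries include $T$ disjoint copies of $I$; write $\mathrm{cut}_\tau$ for cuts under the prices of copy $\tau$. For any prices $p$ there are fees $F_\tau\ge\mathrm{cut}_\tau(G_0)$ such that, with $F_{>\tau}=\sum_{\tau'>\tau}F_{\tau'}$,*
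$$\mathrm{cut}_\tau(G_i)+F_{>\tau}\ \le\ p(Q_{\tau,i})\ \le\ \mathrm{cut}_\tau(G_i)+F_\tau+F_{>\tau}.\tag{1}$$
*If only items have positive prices, then $F_\tau=\mathrm{cut}_\tau(G_0)$.*

*Proof.* We describe one copy. Subdivide all arcs with dummy nodes so that they join consecutive classes. For $1\le c\le K$, let $Col_c$ consist of $I_c$, the dummies of class $c$ in all the networks, and a symbol $*$. Let $Col_0=Col_{K+1}=\{*\}$, where $*$ stands for $s$ and $t$ respectively.

The unary relation $U_c$ has column $Col_c$ and contains everything except the items. We identify an item $u\in I_c$ with the selection $\sigma_{U_c=u}$. The relation $W_{i,c}\subseteq Col_c\times Col_{c+1}$ contains $(*,*)$ and the arcs of $G_i$ between these classes. For $0\le i\le e$ let
$$J_i=W_{i,0}(x_0,x_1),\,U_1(x_1),\,W_{i,1}(x_1,x_2),\dots,U_K(x_K),\,W_{i,K}(x_K,x_{K+1}).$$
Every $s$–$t$ path contains an item, so the only answer of $J_i$ is $(*,\dots,*)$. We use three properties of $J_i$.

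1. Every support of $J_i$ contains a cut of $G_i$. Otherwise, inserting the items of an uncut path into the $U_c$ would create an answer unnoticed.
2. Every support of $J_i$ contains all $\sigma_{U_c=*}$. Otherwise, deleting $*$ from some $U_c$ would go unnoticed.
3. A set supports $J_i$ if it contains a cut and all $\sigma_{U_c=*}$, and leaves no tuple of any $W_{i,c}$ hidden.

For a binary relation $W$, let $\mathrm{Aud}(W)=W'(x,y),W(y,y'),W''(y',x')$. Here $W'$ and $W''$ are new complete relations, whose outer columns are $\{*\}$ and whose inner columns are those of $W$. The answer is a copy of $W$. Hence a support of $\mathrm{Aud}(W)$ leaves no tuple of $W$ hidden.

All these queries begin and end with the column $\{*\}$, so we can concatenate them into longer chains. The answer of a concatenation is the Cartesian product of the answers. If the factors have disjoint relations and nonempty answers, a set supports the product exactly when it supports every factor. Hence prices add.

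Let the *fee query* be the concatenation of $J_0$ and all $\mathrm{Aud}(W_{i,c})$ with $i\ge1$, and let $F$ be its price. Properties 1–3 give $F\ge\mathrm{cut}(G_0)$, with equality if only items are priced. They also give
$$\mathrm{cut}(G_i)\le p(J_i)\le\mathrm{cut}(G_i)+F\qquad(i\ge1).$$

Finally, take $T$ copies on disjoint relations. Let $Q_{\tau,i}$ be the query $J_i$ of copy $\tau$, followed by the fee queries of all later copies. ∎

### 4.1 Hardness When the Queries Are in the Input

We first use the lemma in the simpler setting where $K$ may grow. Throughout, a *grouped graph* has vertex set $V\times[q]$, with $|V|=N$, and has edges only between different *groups* $\{x\}\times[q]$. A *transversal* picks one vertex from each group. Deciding whether there is an independent transversal is NP-hard, and W[1]-hard with parameter $N$ [15].

**Theorem 5.** *Fix $r\ge2$ and $0<\varepsilon<1$, and let the input consist of a database, $r$ chain queries and their buyers. The single-price scheme of [17] is an $r$-approximation. Approximating OPT within $r-\varepsilon$ is NP-hard, and W[1]-hard with the query length as parameter.*

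*Proof.* For each buyer, the single-price scheme tries the uniform price at which his query costs exactly his value. It therefore earns at least the largest revenue obtainable from any one query, which is at least $\mathrm{OPT}/r$.

For hardness, take a grouped graph with $V=[N]$ and $N\ge2$. Create an item $(x,\alpha,x')$ for every vertex $(x,\alpha)$ and every $x'\ne x$. Its class is $(x,x')$, and classes are ordered lexicographically.

In $G_1$, each vertex gives a path through its items. The $q$ paths of a group are placed in parallel, and the groups in series. Thus
$$\mathrm{cut}(G_1)=\min_x\sum_\alpha\min_{x'}p(x,\alpha,x').$$
In $G_0$, each edge between $(x,\alpha)$ and $(x',\alpha')$ with $x<x'$ gives the path $s,(x,\alpha,x'),(x',\alpha',x),t$. This network has no other $s$–$t$ paths.

Apply Lemma 4 with $e=1$ and $T=r$, and let $\Lambda=\lceil(q+1)r^2/\varepsilon\rceil$. The query $Q_{\tau,1}$ has $\Lambda^{r-\tau}$ buyers of value $\Lambda^\tau$. The instance has polynomial size, and the query length depends only on $N$ and $r$.

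Suppose that there is an independent transversal. Price its items at $\Lambda^\tau$ in copy $\tau$, and everything else at zero. All fees vanish, every buyer pays his value, and the revenue is $r\Lambda^r$.

Suppose that there is none, and fix any prices. In copy $\tau$, each group has a vertex whose items all cost at least $\mathrm{cut}_\tau(G_1)/q$. Two of these vertices are adjacent, so $\mathrm{cut}_\tau(G_1)\le q\,\mathrm{cut}_\tau(G_0)\le qF_\tau$.

Let $\tau_0$ be the first copy in which someone buys. By (1), $F_{>\tau_0}\le\Lambda^{\tau_0}$. Hence $p(Q_{\tau,1})\le(q+1)\Lambda^{\tau-1}$ for all $\tau>\tau_0$. The revenue is at most
$$\Lambda^r+r(q+1)\Lambda^{r-1}\le(1+\varepsilon/r)\Lambda^r.$$
The gap between the two cases is at least $r/(1+\varepsilon/r)>r-\varepsilon$. ∎

## 5 Hardness for a Fixed Market

With fixed queries, a path has constant length and cannot spell out a whole transversal. Instead we leave the seller two options. If she spreads her prices over many groups, she must either find a large independent set or create a large fee. If she concentrates them, expansion prevents different queries from sharing the priced items.

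We use two known results, each valid for every $\eta\in(0,1/4]$.

**Fact A.** *There are constants $q,\Delta$ for which it is NP-hard to distinguish the following grouped graphs of maximum degree at most $\Delta$. YES: there is an independent transversal. NO: every independent set with at most one vertex per group has size at most $\eta N/2$.*

Indeed, it is NP-hard to tell whether a label cover instance with bounded degrees and label sets is satisfiable or has value at most $\eta/2$ [1, 10, 16]. Take one group per constraint and one vertex per satisfying pair of labels, and join inconsistent vertices. By taking $N$ disjoint copies, we may assume that the number of groups is a perfect square.

**Fact B.** *There is a constant $d$ such that, for $N=|V|$ a perfect square, one can construct in polynomial time permutations $\pi_1,\dots,\pi_d$ of $V$ with*
$$\frac1d\sum_{a=1}^d|S\cap\pi_a(S')|\le\frac{|S||S'|}{N}+\eta\sqrt{|S||S'|}\qquad\text{for all }S,S'\subseteq V.$$

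This is the expander mixing lemma for a constant power of the Margulis–Gabber–Galil graph. That graph is generated by eight permutations, and its nontrivial eigenvalues have absolute value at most $5\sqrt2<8$ [12].

### 5.1 Cells, Systems and Forks

Take a graph from Fact A and a constant number $h$ of *sheets*. Create an item $(\omega,x,\alpha,c)$ for every sheet $\omega$, vertex $(x,\alpha)$ and color $c\in\{0,\dots,\Delta+1\}$. Its class is $(\omega,c)$, in lexicographic order. The number of classes is constant.

A *cell* is a pair $(\omega,x)$. Its gadget consists of $q$ parallel paths, one for each $\alpha$, each passing through all the colors. Cutting the gadget costs
$$y(\omega,x)=\sum_\alpha\min_c p(\omega,x,\alpha,c).$$

Give the two ends of every edge different colors from $\{1,\dots,\Delta+1\}$, so that no color repeats at a vertex. This can be done greedily, since each end has at least two available colors. In each sheet, every edge then owns two items, and distinct edges own disjoint pairs. The *penalty network* $G_0$ has a separate $s$–$t$ path through each of these pairs.

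A *layer* consists of a nonempty set $\Omega$ of sheets and a permutation $\phi_\omega$ of $V$ for each $\omega\in\Omega$. Its $N$ *blocks* are the sets of cells $B_x=\{(\omega,\phi_\omega(x)):\omega\in\Omega\}$. A *system* $A$ is a list of layers on disjoint sets of sheets. Its *width* $|A|\le h$ is the number of layers.

For a function $z\ge0$ on cells, let $z(A)$ be the average of $\min_B z$ over all blocks $B$ of $A$. The network $G_A$ puts the gadgets of each block in series, in the order of their sheets, and puts the blocks in parallel. Thus
$$\mathrm{cut}(G_A)=N|A|\,y(A).$$

In the YES case, the *honest pricing at rate $\rho$* charges $\rho/N$ for every item of an independent transversal, in every sheet, and zero for everything else. It gives
$$\mathrm{cut}(G_0)=0,\qquad \mathrm{cut}(G_A)=\rho|A|\quad\text{for every }A.\tag{2}$$

Call $z\ge0$ *sparse* if it is positive on at most $\eta N$ cells of each sheet. Put $\gamma=2q/\eta$.

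**Lemma 6.** *In the NO case, for any item prices there is a sparse $z\le y$ such that every system $A$ satisfies*
$$N|A|\,z(A)\le\mathrm{cut}(G_A)\le N|A|\,z(A)+\gamma\,\mathrm{cut}(G_0).$$

*Proof.* Let $\theta_\omega$ be the $\lceil\eta N\rceil$-th largest value of $y$ in sheet $\omega$. Then $z(\omega,x)=\max(y(\omega,x)-\theta_\omega,0)$ is sparse.

In $\lceil\eta N\rceil$ of the groups we can choose a vertex whose items in sheet $\omega$ all cost at least $\theta_\omega/q$. These vertices span at least $\eta N/2$ edges, because deleting one endpoint per edge leaves an independent set. Each such edge contributes at least $\theta_\omega/q$ to $\mathrm{cut}(G_0)$. Therefore
$$\sum_{\text{cells}}(y-z)\le N\sum_\omega\theta_\omega\le\gamma\,\mathrm{cut}(G_0).$$
The lemma follows, since the blocks are disjoint and $\min_Bz\le\min_By\le\min_Bz+\sum_B(y-z)$. ∎

We build systems with three operations. To *merge* layers on disjoint sheets means to take, for each $x$, the union of their blocks with index $x$.

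- If $w$ divides $|A|$, then $A{\downarrow}w$ divides the layers into $w$ equal batches and merges each batch. We have $z(A{\downarrow}w)\le z(A)$.
- If $A$ and $A'$ have equal widths and disjoint sheets, then $A\wedge A'$ merges their layers in pairs. We have $z(A\wedge A')\le\min(z(A),z(A'))$.
- If $d$ divides $|A|$, the *fork* of $A$ is a pair of systems $A^0,A^1$ of width $|A|/d$. Divide the layers into batches $B^1,\dots,B^d$. Each batch gives $A^0$ a layer with blocks $\bigcup_aB^a_x$, and gives $A^1$ a layer with blocks $\bigcup_aB^a_{\pi_a(x)}$.

Under an honest pricing, $y(A)=y(A^0)=y(A^1)$. A sparse function, on the other hand, must essentially be divided between the two sides.

**Lemma 7.** *If $z$ is sparse, then $z(A)\ge(1-\eta)\big(z(A^0)+z(A^1)\big)$.*

*Proof.* Fix a batch and a threshold $\theta\ge0$. Call a block *active* if $z>\theta$ on all its cells. Let $S_b\subseteq V$ index the active blocks in the layer that this batch gives to $A^b$. Sparsity gives $|S_b|\le\eta N$.

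In layer $B^a$, every block indexed by $S_0\cup\pi_a(S_1)$ is active. By Fact B,
$$\frac1d\sum_a|S_0\cup\pi_a(S_1)|\ge|S_0|+|S_1|-2\eta\sqrt{|S_0||S_1|}\ge(1-\eta)(|S_0|+|S_1|).$$
Integrate over $\theta$, divide by $N$, and average over the batches. ∎

### 5.2 Three Buyers

One fork already shows that the exact algorithm for two queries does not extend.

**Theorem 8.** *There are a constant $\delta>0$ and a fixed market with three buyers for which it is NP-hard, given the database, to distinguish $\mathrm{OPT}=v_1+v_2+v_3$ from $\mathrm{OPT}\le v_1+v_2+v_3-\delta$.*

*Proof.* Take $\eta=1/4$ and $h=d$. Let $A$ have one layer for each sheet, and put $G_1=G_{A^0}$ and $G_2=G_{A^1}$. Let $G_0'$ be $G_0$ with an additional path $s,u,t$ for each item $u$ of color $0$. Then $\mathrm{cut}(G_0')=\Pi+Z$, where $\Pi=\mathrm{cut}(G_0)$ and $Z$ is the total price of color $0$.

Build one copy of the relations in the proof of Lemma 4 for $G_0',G_1,G_2$, but omit $(*,*)$ from all $W_{1,c}$ and $W_{2,c}$. These relations remain nonempty. The three buyers demand $J_1$, $J_2$ and the fee query, with values $1$, $1$ and $d$.

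Let $\Phi$ be the total price of the audits. The fee query costs at least $Z+\Pi+\Phi$. The queries $J_1$ and $J_2$ now have empty answers, so a cut together with supports of the audits suffices to support them:
$$\mathrm{cut}(G_i)\le p(J_i)\le\mathrm{cut}(G_i)+\Phi\qquad(i=1,2).\tag{3}$$
In the YES case, the honest pricing at rate $1$ charges the buyers $1$, $1$ and $d$.

In the NO case, let $\delta=1/(4+4\gamma d)$ and suppose that some pricing earns more than $d+2-\delta$. Then everyone buys, so
$$p(J_1),\,p(J_2)\ge1-\delta,\qquad Z+\Pi+\Phi\le d.$$

Every path of $G_1$ or $G_2$ passes through an item of every class. Hence, for any sheet $\omega$, the query $J_i$ is supported by the items of class $(\omega,0)$ together with a support of the audit of its relation entering that class. Summing these bounds over the $d$ sheets and over $i=1,2$ gives
$$2d(1-\delta)\le2Z+\Phi\le2d-2\Pi-\Phi.$$
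So $2\Pi+\Phi\le2d\delta$. Since $\gamma\ge2$, it follows that $\Phi+\gamma\Pi\le\gamma d\delta$.

Take $z$ from Lemma 6. By (3), $Nz(A^b)\ge1-\delta-\gamma d\delta=3/4$ for $b=0,1$. Lemma 7 now gives
$$Z\ge\sum_{\text{cells}}y\ge dN\,z(A)\ge d\cdot\tfrac34\cdot\tfrac32>d,$$
a contradiction. ∎

### 5.3 The Logarithmic Threshold

Forking $L$ times gives a binary tree in which a sparse function, on average, roughly halves at each level. Placing buyers on this tree gives a gap of only about $L/2$, because charging one level in full also collects $\frac12+\frac14+\cdots$ from the levels below it. To reach $L\ln2$, we spread each halving over many small steps, using only two systems per step.

**Lemma 9.** *Let $L\ge2$ and $\eta=1/(8L^2)$. There are a number $h$ of sheets and a list of fewer than $L2^{L+1}$ systems, with positive rational weights $\mu(A)$, such that:*

*(a) the total weight $\Gamma$ satisfies $L\ln2-1\le\Gamma\le L$;*

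*(b) every sparse $z$ satisfies $\sum_{A:\,z(A)\le1}\mu(A)\,z(A)\le1$.*

*The number $h$, the length of the list, the widths and the weights depend only on $L$. For fixed $L$, the systems can be constructed in polynomial time.*

*Proof.* **One round.** Let $E=(2d)^LL!$. A round starts from a system $A$ of width $Lw_0$, where $E$ divides $w_0$. Split its layers into systems $X_{1,0},\dots,X_{L,0}$ of width $w_0$. For $j=1,\dots,L$ and $b\in\{0,1\}$ define
$$w_j=\frac{w_{j-1}}{2jd},\qquad X_{i,j}=X_{i,j-1}{\downarrow}w_j\quad(i>j),$$
$$Y_{1,b}=(X_{1,0})^b,\qquad Y_{j,b}=(X_{j,j-1})^b\wedge\big(Y_{j-1,b}{\downarrow}(w_{j-1}/d)\big)\quad(j\ge2).$$
The system $Y_{j,b}$ uses the sheets of the first $j$ parts and has width $w_{j-1}/d=2jw_j$. Hence all these operations are defined.

Let $A_{j,b}$ consist of the layers of $Y_{j,b}$ and of all $X_{i,j}$ with $i>j$. Its width is $(L+j)w_j$, and
$$(L+j)\,z(A_{j,b})=2j\,z(Y_{j,b})+\sum_{i>j}z(X_{i,j}).\tag{4}$$
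With $A_{0,0}=A_{0,1}=A$, this also holds for $j=0$, where the first term is absent.

Let $z$ be sparse. Lemma 7 gives $z(X_{j,j-1})\ge(1-\eta)(z(Y_{j,0})+z(Y_{j,1}))$. We also have $z(X_{i,j-1})\ge z(X_{i,j})$ and, for $j\ge2$, $z(Y_{j-1,b})\ge z(Y_{j,b})$. Substituting in (4),
$$\begin{aligned}(L+j-1)\,z(A_{j-1,b})&\ge(1-\eta)\Big[(2j-1)\,z(Y_{j,b})+z(Y_{j,1-b})+\sum_{i>j}z(X_{i,j})\Big]\\&=(1-\eta)(L+j)\Big[\big(1-\tfrac1{2j}\big)z(A_{j,b})+\tfrac1{2j}\,z(A_{j,1-b})\Big].\end{aligned}$$

Consider the random step that moves from $A_{j-1,b}$ to $A_{j,1-b}$ with probability $1/(2j)$, and to $A_{j,b}$ otherwise. Since $1/(1-\eta)\le1+2\eta$, we have shown that
$$\mathbb E[z(\text{next})]\le(1-\delta_j)\,z(\text{current}),\qquad\text{where }\delta_j=\frac1{L+j}-2\eta>0.\tag{5}$$

**Many rounds.** Let $h=LE^L$, and start from the system with one layer per sheet. Run a round, then a round on each of its outputs $A_{L,0}$ and $A_{L,1}$, and continue to depth $L$. After $\ell$ rounds the width is $2^\ell LE^{L-\ell}$, so the divisibility condition always holds.

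The random steps define a walk of $L^2$ steps. List every state from which a step can be taken. There are $(2^L-1)(2L-1)<L2^{L+1}$ such states. If the step from $A$ is the $j$-th of its round, let $\mu(A)$ be $\delta_j$ times the probability that the walk visits $A$. Then
$$\Gamma=L\sum_{j=1}^L\frac1{L+j}-\frac14.$$
The sum lies between $\ln2-\frac1{2L}$ and $1$, which proves (a).

For (b), let $g(A)=\min(z(A),1)$. If $z(A)\le1$, then by (5) the step from $A$ lowers $g$ by at least $\delta_jz(A)$ in expectation. If $z(A)>1$, the step cannot raise $g$. So the sum in (b) is at most the expected total decrease of $g$ along the walk, which is at most $1$. ∎

**Theorem 10.** *There is an absolute constant $c_0$ with the following property. For every sufficiently large $r$ there is a fixed market with at most $r$ chain queries for which it is NP-hard, given the database, to distinguish*
$$\mathrm{OPT}=\sum_iv_i\qquad\text{from}\qquad\mathrm{OPT}\le\frac{\sum_iv_i}{\ln r-3\ln\ln r-c_0}.$$

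*Proof.* Let $L$ be the largest integer with $L^32^{L+1}\le r$. Then $L\ln2\ge\ln r-3\ln\ln r-O(1)$.

Take $\eta$ and the systems from Lemma 9. Apply Lemma 4 to the penalty network $G_0$ and the networks $G_A$, with $T=L^2$ copies. This gives at most $r$ queries $Q_{\tau,A}$.

Let $\Lambda=(\gamma+1)hL^2$. The query $Q_{\tau,A}$ has $\kappa\mu(A)/v_{\tau,A}$ buyers of value $v_{\tau,A}=|A|\Lambda^\tau$, where $\kappa$ is a positive integer that makes all these numbers integral. Each copy has total value $\kappa\Gamma$. The schema, the queries and the buyers depend only on $L$.

In the YES case, use the honest pricing at rate $\Lambda^\tau$ in copy $\tau$. By (1) and (2), all fees vanish and every buyer pays his value. The revenue is $\kappa T\Gamma$.

In the NO case, fix any prices with positive revenue. Let $\tau_0$ be the first copy in which someone buys. That copy earns at most $\kappa\Gamma$, and (1) gives $F_{>\tau_0}\le h\Lambda^{\tau_0}$.

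Consider a copy $\tau>\tau_0$, and apply Lemma 6 to its item prices. Since $\mathrm{cut}_\tau(G_0)\le F_\tau$, inequality (1) yields
$$N|A|\,z(A)\le p(Q_{\tau,A})\le N|A|\,z(A)+(\gamma+1)h\Lambda^{\tau-1}.$$
The function $z'=Nz/\Lambda^\tau$ is also sparse. Dividing by $v_{\tau,A}$ gives
$$z'(A)\le\frac{p(Q_{\tau,A})}{v_{\tau,A}}\le z'(A)+\frac1{L^2}.$$
So the buyers of $Q_{\tau,A}$ buy only if $z'(A)\le1$, and together they then pay at most $\kappa\mu(A)(z'(A)+1/L^2)$. By Lemma 9, the copy earns at most $\kappa(1+1/L)$.

The total revenue is therefore at most
$$\kappa\Gamma+\kappa T(1+1/L)\le\kappa T(1+2/L).$$
The total value $\kappa T\Gamma$ exceeds this by a factor of at least $\Gamma/(1+2/L)\ge\Gamma-2\ge L\ln2-3$. ∎

## 6 Discussion and Conclusions

For $r$ fixed chain queries, the best polynomial-time approximation ratio is $\ln r$ up to an additive $O(\log\log r)$, unless P = NP. Two queries can always be priced optimally, while three may not even admit an approximation scheme. When the queries are in the input, the threshold rises to $r$. The exponent of Algorithm 1 grows with the query length, and Theorem 5 shows that some such growth is necessary already for two queries, unless FPT = W[1].

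The multi-price scheme of [17] makes two choices before it solves a linear program: a service set, and a support set for every buyer. Our reductions make the first choice trivial. The second choice alone therefore accounts for all of these thresholds.

## 7 Future Directions

It remains open whether the lower bounds hold for chains with only binary atoms. Our queries also get longer as $r$ grows, so a better ratio may be possible when their length is bounded by an absolute constant. Finally, the exact threshold for three fixed queries is unknown. Our results place it strictly above $1$ and at most $1+\ln3$.
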